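\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.9in]{geometry}

\newcommand{\e}{\mathbf{e}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}
\newcommand{\shapley}{\mathrm{SHAP}}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Direct Proof that SHAP-Scores are \#P-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that computing the SHAP-scores of a monotone 2CNF
classifier over the product space is \#P-hard. The proof is a single reduction
from \#SAT, and does not assume that counting the models of a monotone 2CNF is
hard. It takes a parity construction of Faben and makes it count exactly, by
repeating every clause.
\end{abstract}

\section{Introduction}\label{sec:intro}

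When a classifier rejects an application, the applicant will want to know which
features mattered. The SHAP-score of Lundberg and Lee~\cite{LL} answers by
dividing the outcome among the features. Bertossi, Li, Schleich, Suciu and
Vagena~\cite[Theorem~5.1]{BLSSV} proved that this answer is \#P-hard to compute,
even if the features are independent bits and the classifier is a monotone 2CNF
formula.

Their argument has two parts. The first is a one-line observation: the sum of
the scores determines how many entities the classifier accepts. The second is
Valiant's theorem that this number is \#P-hard to compute for monotone
2CNF~\cite{Val-enum}. The second part, which they cite, holds all of the
difficulty. Its original proof leads from \#SAT through integer permanents, 0/1
permanents and matchings, and uses interpolation. Van den Broeck et
al.~\cite{VLSS} and Arenas et al.~\cite{ABBM} extend the link between scores and
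counting to general classes of classifiers; to derive the theorem from that
link, one still needs the second part.

There are shorter routes to the second part than Valiant's. Dyer et
al.~\cite{DGGJ} start from the problem of counting maximum independent sets,
itself reached by reductions from \#SAT. They blow up every vertex, and bound
the contribution of the smaller independent sets. Laakkonen, Meichanetzidis and
van de Wetering~\cite{LMW} use two reductions: one shortens the clauses, modulo
a number $2^r+1$, and the other removes the negations, modulo a power of two.
Bannach et al.~\cite{BDGH25,BDGH26} use inclusion--exclusion, encode its signs
by parity constraints, and subtract two 2CNF counts.

Our aim is to prove the whole theorem with one construction and one congruence.
The closest earlier work is by Faben~\cite[Theorem~3.5]{Fab}, who associates to
a CNF formula a graph whose number of independent sets has the same
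\emph{parity} as the number of models. Roune and S\'aenz-de-Cabez\'on~\cite{RS}
use the same graph for a signed count, and Cygan et al.~\cite{Cyg} use the same
parity argument for hitting sets. We use Faben's graph and his way of grouping
its independent sets. The idea of recovering an exact count modulo a large power
of two appears in the negation step of~\cite{LMW}, and summing the scores is
taken from~\cite{BLSSV}. What we add is the observation that, once the clauses
are repeated, Faben's graph alone yields the exact count. Long clauses and
negations then disappear in the same step.

The paper is organized as follows:
\begin{itemize}
\item We fix the setting, and state the only result that we assume;
  Sec.~\ref{sec:problem}.
\item We recall the SHAP-score, and compute the sum of the scores;
  Sec.~\ref{sec:shapley}.
\item We prove the hardness theorem directly from \#SAT; Sec.~\ref{sec:product}.
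\item We compare the proof with the earlier ones; Sec.~\ref{sec:discussion}.
\end{itemize}

\section{Problem Definition}\label{sec:problem}

Let $\F$ be a set of $n$ binary features. An \emph{entity} is a vector
$\e\in\{0,1\}^{\F}$, and $\e_S$ is its restriction to $S\subseteq\F$. A
\emph{classifier} is a Boolean function $L$ on entities. It is a \emph{monotone
2CNF} if it is given as a conjunction of clauses $F\vee F'$ with $F,F'\in\F$. We
write $\#L$ for the number of entities with $L(\e)=1$.

A problem is \emph{\#P-hard} if every function in \#P can be computed in
polynomial time with an oracle for it; this is also the notion used
in~\cite{BLSSV}. We assume only the counting form of the Cook--Levin
theorem~\cite{Simon,Val-perm}, which says that the following problem, \#SAT, is
\#P-hard: \emph{given an arbitrary CNF formula $\varphi$, compute its number
$\#\varphi$ of satisfying assignments.} Here $\varphi$ may have negations and
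clauses of any length.

\section{The Shapley-Score}\label{sec:shapley}

Fix a classifier $L$, a distribution with full support on entities, and an
entity $\e^\star$ whose outcome is to be explained. For $S\subseteq\F$, let
$v(S)\defeq\E[L(\e)\mid\e_S=\e^\star_S]$.

\begin{definition}[\cite{LL,Shapley}]
For an ordering $\pi$ of $\F$, let $\pi^{<F}$ be the set of features that
precede $F$. The SHAP-score of $F$ is
\[
  \shapley(\e^\star,F)\ \defeq\ \frac{1}{n!}\sum_{\pi}
  \Big(v(\pi^{<F}\cup\{F\})-v(\pi^{<F})\Big).
\]
\end{definition}

For a fixed $\pi$, the sum of these differences over all $F$ telescopes to
$v(\F)-v(\emptyset)$. Averaging over $\pi$ gives Shapley's efficiency identity:
\begin{equation}\label{eq:sum}
  \sum_{F\in\F}\shapley(\e^\star,F)\ =\ L(\e^\star)-\E[L(\e)].
\end{equation}

\section{The Product Space}\label{sec:product}

In the \emph{product space} of a dataset, the features are independent and each
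is distributed as in the data. If the dataset has just two rows, all zeros and
all ones, then this space is uniform and $\E[L(\e)]=\#L/2^n$. As
in~\cite{BLSSV}, we prove hardness already in this case. Every score is then an
integer multiple of $1/(n!\,2^n)$ in $[-1,1]$, so it has polynomially many bits.

\begin{theorem}[Bertossi et al.~\cite{BLSSV}]\label{th:main}
It is \#P-hard to compute, from a monotone 2CNF classifier $L$ on binary
features and an entity $\e^\star$, the SHAP-scores of all features over the
uniform product space.
\end{theorem}

\begin{proof}
Let $\varphi$ be a CNF formula with variables $x_1,\dots,x_k$. Add the clauses
$x_i\vee\neg x_i$ for $i=1,\dots,k$, and then write every clause $k+1$ times.
This does not change $\#\varphi$. Let $C_1,\dots,C_m$ be the resulting list of
clauses, each viewed as a set of literals. Take a feature $Y_\ell$ for each of
the $2k$ literals $\ell$ and a feature $Z_j$ for each $j\le m$, so that
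$n=2k+m$, and form the monotone 2CNF
\[
  L\ \defeq\ \bigwedge_{i=1}^{k}\,(Y_{x_i}\vee Y_{\neg x_i})\ \wedge\
  \bigwedge_{j=1}^{m}\,\bigwedge_{\ell\in C_j}(Y_\ell\vee Z_j).
\]

We count the entities accepted by $L$ according to the set
$A=\{\ell\mid Y_\ell=0\}$. The first conjunction says that $A$ is
\emph{consistent}: it contains no literal together with its negation. The second
forces $Z_j=1$ if $C_j$ meets $A$, and leaves $Z_j$ free otherwise. Hence
\[
  \#L\ =\sum_{A\text{ consistent}}2^{\,|\{j\,\mid\,C_j\cap A=\emptyset\}|}.
\]
If $A$ misses a clause, then it misses all $k+1$ copies, and its term is
divisible by $2^{k+1}$. Otherwise its term is $1$. A consistent set that meets
every clause contains exactly one of $x_i,\neg x_i$ for each $i$, because of the
added clauses. So these sets are precisely the satisfying assignments of
$\varphi$, each written as its set of true literals. Therefore
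$\#L\equiv\#\varphi\pmod{2^{k+1}}$.

Now query the scores of $L$ at any entity $\e^\star$. Since
$0\le\#\varphi\le 2^k$, Eq.~\eqref{eq:sum} gives
\[
  \#\varphi\ =\ \#L\bmod 2^{k+1}\ =\
  2^n\Big(L(\e^\star)-\sum_{F\in\F}\shapley(\e^\star,F)\Big)\bmod 2^{k+1}.
\]
Building $L$ and evaluating this expression take polynomial time, so \#SAT
reduces to computing the scores.
\end{proof}

For example, let $\varphi=x_1\vee x_2$. There are three distinct clauses, each
written three times, and nine consistent sets. The empty set misses all three
clauses, and $\{\neg x_1\}$ and $\{\neg x_2\}$ each miss two. The sets
$\{x_1\}$, $\{x_2\}$ and $\{\neg x_1,\neg x_2\}$ each miss one, and the three
satisfying assignments miss none. Thus $\#L=8^3+2\cdot 8^2+3\cdot 8+3=667$, and
$667\bmod 8=3=\#\varphi$.

\section{Discussion}\label{sec:discussion}

Theorem~\ref{th:main} has the same classifiers and the same distribution as the
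original. The reduction asks for one vector of scores, and works at every
entity, including the all-ones entity used in~\cite{BLSSV}.

The passage from scores to a count, Eq.~\eqref{eq:sum}, was already immediate,
and we have left it unchanged. The saving is in the hardness of that count,
which is now proved in two paragraphs. Compared with~\cite{Val-enum}, the proof
needs no permanents, matchings or interpolation. Compared with~\cite{DGGJ}, it
needs no intermediate hard problem and no estimate of unwanted terms, since each
of them vanishes modulo $2^{k+1}$. Compared with~\cite{BDGH25,BDGH26}, it has no
signs to encode. Compared with~\cite{LMW}, the simplest direct reduction that we
know of, it dispenses with the entire clause-shortening stage, including its
gadget and its separate modulus. That stage is unnecessary because
``$x_i$ receives a value'' is itself a clause, so the features $Z_j$ enforce it
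and the clauses of $\varphi$ in the same way.

\end{document}
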